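# Algebraic Decision Tree Lower Bounds for Planted Subgraphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A graph $\Gamma$ with $m$ edges is planted at a uniformly random location in $G(n,1/2)$. Assume that $2m\le n^{1-2\kappa}$ and that its maximum degree is at most $n^{1/2-\kappa}$, where $0<\kappa<1/2$ is fixed. One low-degree polynomial threshold test is known to fail here, because planting rarely changes its answer. We ask what a sequence of adaptively chosen tests can do. The stability explanation already breaks down for $O(\log n)$ linear queries. We prove that, for every fixed $\epsilon>0$, any $k$ adaptive queries of degree at most $c(\kappa,\epsilon)\log\log n$, with arbitrary real coefficients and exact answers, have advantage at most
$$(1+o(1))\frac{m}{\sqrt\pi\,n}+k^2n^{-4\kappa+\epsilon}.$$
The first term is the advantage of counting edges. In this degree range, $n^{2\kappa-\epsilon}$ queries therefore cannot detect a clique of size $n^{1/2-\kappa}$, and $n^{\kappa-\epsilon}$ queries are asymptotically no better than one. If all subgraphs of $\Gamma$ up to some polynomial size have bounded average degree, the permitted degree rises to a constant multiple of $\log n$. The main step is a product bound for real polynomial phases. Apart from elementary facts, we use only hypercontractivity and Markov's inequality for polynomials.

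## 1 Model, question, and main results

### 1.1 Adaptive threshold queries

Let $\Gamma=\Gamma_n$ be a simple graph on at most $n$ vertices, with $m\ge1$ edges and maximum degree $\Delta_\Gamma$. We discard its isolated vertices. The observation is an adjacency vector $A\in\{0,1\}^{E_n}$, where $E_n=\binom{[n]}2$. Under $\mathbb Q$ it is uniform. Under $\mathbb P$ we start from a uniform vector and add the edges $\pi(E(\Gamma))$, for an independent uniform injection $\pi:V(\Gamma)\to[n]$. Logarithms are natural.

We work under the condition used in [1]:
$$2m\le n^{1-2\kappa},\qquad \Delta_\Gamma\le n^{1/2-\kappa}.\tag{C}$$
It is shown there that a test $\mathbf 1\{f(A)>0\}$ of degree at most $c_\kappa\log n/\log\log n$ gives, with high probability, the same answer before and after planting. Does detection remain hard for tests that lack this stability?

Such tests appear as soon as one query may depend on the answer to another. Binary search finds the exact number of edges with $O(\log n)$ linear threshold queries. Planting adds $\mathrm{Bin}(m,1/2)$ edges, so it changes the parity of that number with probability exactly $1/2$. Queries of degree $d$ can likewise evaluate integer polynomials of degree $d$ and do arbitrary arithmetic with the results.

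An *algebraic decision tree* of degree $d$ and depth $k$ asks at most $k$ questions of the form "is $f(A)>0$?" and then outputs $0$ or $1$. Each $f$ is a real polynomial of degree at most $d$. It may depend in any way on $n$, on $\Gamma$, and on the earlier answers. Put
$$\mathrm{Adv}_{n,\Gamma}(d,k)=\sup_{\mathcal T}\big|\mathbb P(\mathcal T(A)=1)-\mathbb Q(\mathcal T(A)=1)\big|,$$
where $\mathcal T$ ranges over these trees. Randomization does not increase the supremum. The case $k=1$ is the quantity studied in [1].

**Theorem 1.1 (All templates satisfying (C)).** *Fix $0<\kappa<1/2$ and $\epsilon>0$. There is $c=c(\kappa,\epsilon)>0$ with the following property. If $n$ is sufficiently large, $\Gamma$ satisfies* (C)*, $1\le d\le c\log\log n$, and $k\ge1$, then*
$$(1-o(1))\frac{m}{\sqrt\pi\,n}\ \le\ \mathrm{Adv}_{n,\Gamma}(d,k)\ \le\ (1+o(1))\frac{m}{\sqrt\pi\,n}+k^2n^{-4\kappa+\epsilon},\tag{1.1}$$
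*uniformly in $\Gamma,d,k$. In particular, the advantage tends to zero when $k\le n^{2\kappa-\epsilon}$. If $m=n^{1-2\kappa-o(1)}$ and $k\le n^{\kappa-\epsilon}$, it equals $(1+o(1))\,m/(\sqrt\pi\,n)$.*

### 1.2 A local sparsity condition, and two consequences

Call $\Gamma$ *$(w,b)$-sparse* if every set of $t\le w$ vertices spans at most $bt$ edges.

**Theorem 1.2 (Local sparsity criterion).** *Fix $0<\kappa<1/2$ and $\epsilon>0$. There is $c=c(\kappa,\epsilon)>0$ such that, for sufficiently large $n$,* (1.1) *holds uniformly whenever $\Gamma$ satisfies* (C)*, $\Gamma$ is $(w,c\log n)$-sparse for some $w\le n$, $1\le d\le c\log w$, and $k\ge1$.*

Every graph is $(b,b)$-sparse. Taking $w=c\log n$ and then halving $c$ gives Theorem 1.1.

**Corollary 1.3 (Exact values).** *Let $\Gamma$ and $d$ be as in either theorem. Let $f_1,\dots,f_r$ have degree at most $d$ and take integer values in $[-2^t,2^t]$ on the cube, where $t\ge1$ is an integer and $r(t+2)\le n^{2\kappa-\epsilon}$. Then the laws of $(f_1(A),\dots,f_r(A))$ under $\mathbb P$ and $\mathbb Q$ have total variation distance $o(1)$.*

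Much larger degrees are allowed if all queries are built from one list of polynomially many features.

**Corollary 1.4 (Polynomially many local features).** *Fix $0<\xi<\kappa<1/2$ and $C,\epsilon>0$, and assume* (C)*. Take a list of at most $n^C$ real functions $\varphi_j(A)$, each depending on at most $n^\xi$ entries. Trees of depth at most $n^{2\kappa-2\xi-\epsilon}$ whose queries have the form $\sum_jc_j\varphi_j(A)>c_0$, with arbitrary real coefficients, have advantage $o(1)$.*

### 1.3 Outline of the argument

A tree is uniformly close to a combination of phases $e^{\mathrm if}$, with $\deg f\le d$ and total coefficient weight $n^{O(dk)}$. To absorb this weight, we arrange about $n^{4\kappa}$ independent places in which $\Gamma$ could be planted. In each place we split the planted density into a bounded part and a remainder. We show that a product of $\ell$ remainders has correlation at most $n^{-4\ell}$ with every phase. The acceptance probability is then nearly a polynomial of degree $O(dk)$ in the rate at which remainders are inserted, and Markov's inequality bounds the effect of inserting one.

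The product bound is proved by induction on the degree. A remainder is a sum of terms, each of which tests a Fourier coefficient on a few vertices of $\Gamma$ while other parts of $\Gamma$ are planted. Bessel's inequality would make this coefficient small if the planted background did not reveal where those vertices are. However, the squared coefficient is a combination of phases of *smaller degree* in the background. The induction hypothesis limits how much such a function can learn about the location.

### 1.4 Earlier work and scope

The model and condition (C) are those of [1]. Threshold testing lower bounds for Gaussian problems appear in [4], and total variation bounds for certain statistics of noisy models in [6]. Algebraic decision trees are a classical model [13].

For a planted $K$-clique, Rácz and Schiffer [10] show that $\widetilde\Theta(n^2/K^2)$ single-edge queries are necessary and sufficient. Huleihel [7] studies edge queries for general templates. The closest unconditional result is by Rashtchian, Woodruff, Ye, and Zhu [11], who prove that $\widetilde\Omega(n^2/K^4)$ adaptive *linear* queries with polynomially bounded integer coefficients are necessary. For those queries their exponent is better than ours. Their simulation divides the edges among players and relies on linearity. We know of no earlier polynomial depth lower bound for planted clique with exact adaptive queries of degree two or more.

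Nagda and Raghavendra [8] prove that, under the planted clique conjecture, edge counting has asymptotically optimal advantage among efficient tests. They also separate a low-degree contribution from a remainder. Theorem 1.1 gives the same constant, after normalization, unconditionally for the trees considered here.

Several devices below are borrowed.

- Packing many possible planting locations into one graph is used in [11].
- Turning product bounds into a polynomial approximation follows Sherstov's approach to multiparty disjointness [12].
- Lowering the degree of a phase by squaring is Weyl differencing; compare [2]. An induction that trades degree for Fourier level appears in [3], over $\mathbb F_2$.
- Approximating thresholds with arbitrary weights by periodic functions is in the spirit of [5].

The new ingredient is Theorem 4.1. For dense templates our degree range is smaller than the one-query range of [1], and we do not claim that the depth exponent is optimal. Section 7.3 explains both limits.

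## 2 Parameters and independent planting blocks

We prove Theorem 1.2. Throughout, $n$ exceeds a constant depending only on $\kappa$ and $\epsilon$. We may assume $k\le n$, since otherwise the upper bound exceeds one.

Choose $\gamma>0$ with $1/\gamma$ an integer and $100\gamma\le\min\{\kappa,\epsilon\}$. Define the constants
$$g=3/\gamma^2,\qquad h=3/\gamma,\qquad q=1-2^{-1/h},$$
and the parameters
$$\Theta=n^{1/2-\kappa},\quad M=\lceil\Theta^2n^{20\gamma}\rceil,\quad \tau=\frac{n^{6\gamma}}{\sqrt M},\quad R=\lceil n^{4\kappa-44\gamma}\rceil,\quad D=hd.$$
Then $|V(\Gamma)|\le2m\le M\le n$ and $R\le n^2$. For $0\le j\le D$ put
$$w_j=g^{D-j+1},\qquad w_*=2w_0.$$

Choose $0<c\le1$ with $3hc\log g\le\gamma/2$ and $c\log(g/q)\le\gamma$. The first inequality gives $w_*\le g^{3hd}\le w^{\gamma/2}$. Hence $w_*\le w$ and $2w_*\le n^\gamma$. The second inequality and sparsity give
$$(g/q)^{|U|}\le n^{\gamma t}\quad\text{if $U\subseteq E(\Gamma)$ lies within a set of at most $t\le w_*$ vertices.}\tag{2.1}$$

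**Lemma 2.1 (Packing).** *There are sets $V_1,\dots,V_R\subseteq[n]$, each of size $(D+1)M$, such that every pair of vertices lies in at most $h$ of them.*

*Proof.* We have $(D+1)M\le n^{1-2\kappa+21\gamma}\le n$. Choose the sets independently and uniformly. A given pair lies in $h$ or more of them with probability at most $(Rn^{-4\kappa+42\gamma})^h\le n^{-\gamma h}=n^{-3}$. Take a union bound over pairs. □

We remove the overlaps by giving each set its own bits. Let $z_{e,1},\dots,z_{e,h}$, for $e\in E_n$, be independent Bernoulli$(q)$ variables, and set
$$A_e=1-\prod_{t=1}^h(1-z_{e,t}).$$
Then $A$ has law $\mathbb Q$, and a polynomial of degree $d$ in $A$ has degree at most $D$ in $z$. For each $i$ and each pair $e\subseteq V_i$, reserve one of the bits of $e$ and call it $z^i_e$, using different bits for different $i$. These bits form *block $i$*. Distinct blocks are independent. Unlabelled expectations, norms, and densities refer to the law of $z$.

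Within a block, write
$$\chi_e=z^i_e/q-1,\qquad \chi_T=\prod_{e\in T}\chi_e.$$
The functions $\chi_T$ are orthogonal, with $\mathbb E\chi_T^2=(1/q-1)^{|T|}$. The probability density $\prod_{e\in T}(1+\chi_e)$ forces $A_e=1$ on $T$ and leaves the other entries of $A$ independent and uniform.

We use hypercontractivity in the following form [9, Theorem 10.21]. A real polynomial $u$ of degree at most $t$ in independent Bernoulli$(q)$ bits, with $q\le1/2$, satisfies
$$\|u\|_g\le(g/q)^{t/2}\|u\|_2.\tag{2.2}$$

## 3 Expanding a rooted planting

The induction fixes the positions of more and more vertices of $\Gamma$. A *rooted planting* in block $i$ consists of:

- a root set $Z\subseteq V(\Gamma)$ and an injection $\alpha:Z\to V_i$;
- a host $H\subseteq V_i\setminus\alpha(Z)$ with $|H|\ge M$;
- a set $B\subseteq E(\Gamma)$ with no edge contained in $Z$.

Let $\pi$ extend $\alpha$ by a uniform injection of $V(\Gamma)\setminus Z$ into $H$. The density of the rooted planting is
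$$P=\mathbb E_\pi\prod_{e\in B}(1+\chi_{\pi e}).$$
For an edge set $U$, let $S(U)$ be the set of its endpoints outside $Z$, and put $s(U)=|S(U)|$.

An *atom* with these roots and this host is a function
$$\nu=\mathbb E_\pi\Big[\chi_{\pi U}\prod_{e\in B'}(1+\chi_{\pi e})\Big],\tag{3.1}$$
where $U,B'\subseteq E(\Gamma)$ and no edge of $B'$ is contained in $Z\cup S(U)$. Its *order* is $s(\nu)=s(U)$. It has *level $j$* if
$$s(\nu)\in\{w_j,w_j+1\},\qquad |Z|<w_j,\qquad |H|\ge(j+1)M.$$
In that case $|Z|+s(\nu)\le2w_j\le w_*$. Moreover $\mathbb E\nu=0$, because $U$ is nonempty and disjoint from $B'$.

**Lemma 3.1 (Counting edge sets).** *If $|Z|\le a$ and $a+s\le w_*$, at most $n^{\gamma a}(n^{2\gamma}\Theta)^s$ sets $U\subseteq B$ have $s(U)=s$.*

*Proof.* Each vertex of $S=S(U)$ has a neighbor in $Z\cup S$. Starting from $Z$, we can therefore build $Z\cup S$ by steps of two kinds. One adds a neighbor of a vertex already present, in at most $w_*\Theta$ ways. The other adds both ends of an edge, in at most $m\le\Theta^2$ ways. There are at most $2^s$ sequences of step types, so there are at most $(2w_*\Theta)^s\le(n^\gamma\Theta)^s$ sets $S$. Given $S$, (2.1) leaves at most $n^{\gamma(a+s)}$ choices of $U$. □

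Let $0\le j\le D$ and let $0\le a<w_j$ be an integer. For a rooted planting with $|Z|\le a$ and $|H|\ge(j+1)M$, define
$$L=\sum_{U\subseteq B:\ s(U)<w_j}\mathbb E_\pi\chi_{\pi U},\qquad
\lambda=\begin{cases}L,&|L-1|\le n^{3\gamma a},\\ 1,&\text{otherwise,}\end{cases}\qquad \rho=P-\lambda.\tag{3.2}$$
We call $\rho$ its *$(j,a)$-remainder*. All these functions depend on a single block.

**Lemma 3.2 (Decomposition).** *In this setting, $\|L-\lambda\|_1\le n^{-2(a+3)/\gamma}$. Also, $P-L$ is a sum of atoms $\nu$ of level $j$ with*
$$\sum_\nu\tau^{s(\nu)}\le2n^{-\gamma w_j}.$$

*Proof.* *Step 1: the low-order terms.* Let $U\subseteq B$ have $1\le s=s(U)<w_j$. The edge set $\pi U$ determines $\pi(S(U))$, which is a uniform $s$-subset of $H$. Orthogonality gives
$$\|\mathbb E_\pi\chi_{\pi U}\|_2^2\le q^{-|U|}\binom{|H|}{s}^{-1}\le q^{-|U|}(n^\gamma/M)^s.$$
By (2.2) and (2.1), the $L^g$ norm is at most $n^{\gamma(a+s)}(n^\gamma/M)^{s/2}$. Only the empty set has $s(U)=0$. Lemma 3.1 and $\Theta/\sqrt M\le n^{-10\gamma}$ now give
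$$\|L-1\|_g\le n^{2\gamma a}\sum_{s\ge1}\big(n^{4\gamma}\Theta/\sqrt M\big)^s\le n^{2\gamma a-3\gamma}.$$
Consequently,
$$\|L-\lambda\|_1\le\frac{\|L-1\|_g^g}{n^{3\gamma a(g-1)}}\le n^{3\gamma a-3(a+3)/\gamma}\le n^{-2(a+3)/\gamma}.$$

*Step 2: regroup the other terms.* The difference $P-L$ is the sum of $\mathbb E_\pi\chi_{\pi U}$ over $U\subseteq B$ with $s(U)\ge w_j$. Order $B$, and let $U_0$ be the shortest initial segment of such a $U$ with $s(U_0)\ge w_j$. One edge adds at most two vertices, so $s(U_0)\in\{w_j,w_j+1\}$.

Split the edges of $B$ that come after the last edge of $U_0$ into those contained in $Z\cup S(U_0)$, called $B''$, and the rest, called $B'$. The terms with this $U_0$ add up to
$$\sum_{U_1\subseteq B''}\mathbb E_\pi\Big[\chi_{\pi(U_0\cup U_1)}\prod_{e\in B'}(1+\chi_{\pi e})\Big].$$
Each summand is an atom of level $j$, and $U_0\cup U_1$ determines $U_0$. Since $a<w_j$, Lemma 3.1 allows at most $(n^{3\gamma}\Theta)^s$ atoms of order $s$. Finally, $n^{3\gamma}\Theta\tau\le n^{-\gamma}$, and only two orders occur. □

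## 4 A product bound for real polynomial phases

A *phase of degree $j$* is a function $e^{\mathrm if}$, where $f$ is a real polynomial of degree at most $j$. Fixing some variables leaves a phase of degree $j$.

A function has *weight at most $W$ in degree $j$* if it lies in the closed convex hull of the functions $We^{\mathrm if}$ with $\deg f\le j$. These bounds add under sums and multiply under products. A bound on the correlation of a fixed function with all phases extends to functions of weight $W$, at the cost of a factor $W$.

**Theorem 4.1 (Product bound).** *Let $0\le j\le D$ and $\ell\ge0$, and let $F$ be a phase of degree $j$ in $z$.*

(a) *If $\nu_1,\dots,\nu_\ell$ are atoms of level $j$ in distinct blocks, then*
$$\Big|\mathbb E\Big[F\prod_i\nu_i\Big]\Big|\le\prod_i\tau^{s(\nu_i)}.$$

(b) *If $\rho_1,\dots,\rho_\ell$ are $(j,a)$-remainders in distinct blocks, then*
$$\Big|\mathbb E\Big[F\prod_i\rho_i\Big]\Big|\le\big(n^{-2(a+3)/\gamma}+2n^{-\gamma w_j}\big)^\ell.$$

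*Proof.* *Step 1: at each level, (a) implies (b).* By Lemma 3.2, $\rho_i$ is $L_i-\lambda_i$ plus a sum of atoms. Expand the product. In each term, condition on the blocks that contribute a factor $L_i-\lambda_i$, and apply (a) to the other blocks. Integrating over the conditioned blocks costs the product of their norms $\|L_i-\lambda_i\|_1$. Summing the terms gives (b).

For $j=0$, the phase is constant and the atoms are independent with mean zero, so (a) holds. Now let $j\ge1$ and assume (b) at level $j-1$. We prove (a) at level $j$.

*Step 2: separate the marked vertices from the background.* Let $Z_i,\alpha_i,H_i,U_i,B_i'$ be the data of $\nu_i$, and put $S_i=S(U_i)$ and $s_i=|S_i|$. Generate its embedding in three stages:

1. Choose a uniform $M$-subset $W_i\subseteq H_i$.
2. Extend $\alpha_i$ to a map $\sigma_i$ by injecting $S_i$ uniformly into $W_i$.
3. Inject the other vertices uniformly into $H_i\setminus W_i$.

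There is room because $|H_i\setminus W_i|\ge jM\ge|V(\Gamma)|$. The resulting law is invariant under permutations of $H_i$, so it is the required uniform law. Make these choices independently for different $i$. It suffices to prove the bound for each fixed choice of the sets $W_i$.

Let $x$ consist of the bits $z^i_e$ with $e\subseteq\alpha_i(Z_i)\cup W_i$, over the $\ell$ blocks. Let $y$ consist of all other bits. The character $\chi_\sigma=\prod_i\chi_{\sigma_iU_i}$ depends only on $x$. Its squared norm $\Xi$ does not depend on $\sigma$, and (2.1) gives
$$\Xi\le\prod_in^{2\gamma s_i}.\tag{4.1}$$

Let $P_{i,\sigma_i}$ be the density of the rooted planting with roots $Z_i\cup S_i$, root map $\sigma_i$, host $H_i\setminus W_i$, and edge set $B_i'$. Every edge of $B'_i$ has an endpoint mapped into this host, so $P_{i,\sigma_i}$ depends only on $y$. The quantity to be bounded is
$$I=\mathbb E_\sigma\,\mathbb E\Big[F\chi_\sigma\prod_iP_{i,\sigma_i}\Big].$$
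Define
$$\psi_\sigma(y)=\Xi^{-1}\big|\mathbb E_x[F(x,y)\chi_\sigma(x)]\big|^2.$$
The product of the $P_{i,\sigma_i}$ is a probability density. Hence Cauchy–Schwarz gives
$$|I|^2\le\Xi\;\mathbb E_\sigma\,\mathbb E\Big[\psi_\sigma\prod_iP_{i,\sigma_i}\Big].\tag{4.2}$$

*Step 3: two properties of $\psi_\sigma$.* Put $\beta_i=(n^\gamma/M)^{s_i}$, so that $n^{-s_i}\le\beta_i\le1$. Fix $y$, a set $J\subseteq[\ell]$, and the maps $\sigma_i$ for $i\in J$. The character $\chi_\sigma$ determines each set $\sigma_i(S_i)$. As the other maps vary, any one character therefore occurs with probability at most $\prod_{i\notin J}\binom M{s_i}^{-1}\le\prod_{i\notin J}\beta_i$. Bessel's inequality for $F(\cdot,y)$, which has modulus one, yields
$$\mathbb E_{(\sigma_i)_{i\notin J}}\,\psi_\sigma(y)\le\prod_{i\notin J}\beta_i.\tag{4.3}$$

Next, write $F=e^{\mathrm if}$ and let $x'$ be an independent copy of $x$. Then
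$$\psi_\sigma(y)=\Xi^{-1}\,\mathbb E_{x,x'}\Big[\chi_\sigma(x)\chi_\sigma(x')\,e^{\mathrm i(f(x,y)-f(x',y))}\Big].$$
In the exponent, monomials containing no variable of $x$ cancel. Every other monomial has degree at most $j-1$ in $y$. Since $(\mathbb E|\chi_\sigma|)^2\le\Xi$,
$$\psi_\sigma\text{ has weight at most one in degree }j-1.\tag{4.4}$$

*Step 4: combine the two properties.* The new rooted plantings have at most $a:=2w_j<w_{j-1}$ roots, and hosts of size at least $jM$. Write $P_{i,\sigma_i}=\lambda_{i,\sigma_i}+\rho_{i,\sigma_i}$, using their $(j-1,a)$-remainders. With $\Lambda=2+n^{6\gamma w_j}$, definition (3.2) gives
$$\|\lambda_{i,\sigma_i}\|_\infty\le\Lambda,\qquad\|\rho_{i,\sigma_i}\|_1\le\Lambda.$$
The expectation in (4.2) equals $\sum_{J\subseteq[\ell]}T_J$, where
$$T_J=\mathbb E_\sigma\,\mathbb E\Big[\psi_\sigma\prod_{i\in J}\rho_{i,\sigma_i}\prod_{i\notin J}\lambda_{i,\sigma_i}\Big].$$

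We bound $T_J$ in two ways. First take absolute values and replace each $|\lambda_{i,\sigma_i}|$ by $\Lambda$. The maps $\sigma_i$ with $i\notin J$ then occur only in $\psi_\sigma$. Apply (4.3) and integrate the remainders over their independent blocks:
$$|T_J|\le\Lambda^\ell\prod_{i\notin J}\beta_i.\tag{4.5}$$

Alternatively, fix $\sigma$ and the blocks outside $J$. By (4.4), part (b) at level $j-1$ applies. Since $\gamma w_{j-1}=3w_j/\gamma$, it gives
$$|T_J|\le\Lambda^\ell\delta^{|J|},\qquad \delta=n^{-2(2w_j+3)/\gamma}+2n^{-3w_j/\gamma}\le n^{-2w_j/\gamma}.\tag{4.6}$$

Observe that $\delta^\gamma\le n^{-s_i}\le\beta_i^{1-\gamma}$. The geometric mean of (4.5) and (4.6), with exponents $1-\gamma$ and $\gamma$, therefore shows that
$$|T_J|\le\Lambda^\ell\prod_{i=1}^\ell\beta_i^{1-\gamma}\le\Lambda^\ell\prod_{i=1}^\ell(n^{2\gamma}/M)^{s_i}.$$
There are $2^\ell$ sets $J$, and $2\Lambda\le n^{7\gamma s_i}$ for every $i$. Together with (4.1) and (4.2), this gives
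$$|I|^2\le\prod_i(n^{11\gamma}/M)^{s_i}\le\prod_i\tau^{2s_i}.$$
This proves (a) and completes the induction. □

## 5 From threshold queries to phases

**Lemma 5.1 (Uniform approximation).** *Let $\mathcal T$ be a tree of degree $d$ and depth $k\le n$. There is a function $\Phi:\{0,1\}^{E_n}\to[0,1]$, of weight at most $n^{3dk}$ in degree $d$, such that $|\Phi-\mathcal T|\le n^{-3}$ everywhere.*

*Proof.* *Step 1: normalize a query.* Let $N\le n^{2d}$ be the number of multilinear monomials of degree at most $d$. Given a query $f$, consider the coefficient vectors of those $f'$ that satisfy $f'(A)\ge1$ wherever $f(A)>0$, and $f'(A)\le-1$ elsewhere on the cube. Shifting and scaling $f$ shows that this polyhedron is nonempty. It has a vertex because the monomials are linearly independent on the cube.

A vertex solves a nonsingular $N\times N$ system with entries in $\{0,1\}$ and right-hand sides $\pm1$. By Cramer's rule its coordinates have absolute value at most $N!$. We may thus assume that $1\le|f(A)|\le N^{N+1}$ for all $A$.

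*Step 2: approximate its sign.* Put $\eta=n^{-4}$ and $\Omega=N^{N+1}/\eta$, and define
$$\phi(t)=\frac2\pi\Big(\arctan\frac t\eta-\arctan\frac t\Omega\Big)=\frac2\pi\int_0^\infty\sin(\omega t)\,\frac{e^{-\eta\omega}-e^{-\Omega\omega}}{\omega}\,d\omega.$$
We have $|\phi|\le1$, and $|\phi(t)-\operatorname{sgn}t|\le2\eta$ for $1\le|t|\le N^{N+1}$. The nonnegative kernel multiplying the sine has integral $\log(\Omega/\eta)=(N+1)\log N+8\log n$.

Hence $G=(1+\phi(f))/2$ takes values in $[0,1]$ and is within $\eta$ of $\mathbf 1\{f>0\}$. Both $G$ and $1-G$ have weight at most $n^{3d}/2$.

*Step 3: follow the tree.* At each node, answer "yes" with probability $G(A)$, independently. Let $\Phi(A)$ be the probability of output $1$. The walk leaves the correct path with probability at most $k\eta\le n^{-3}$. The recursion $\Phi=G\Phi_{\rm yes}+(1-G)\Phi_{\rm no}$ gives the weight bound. □

## 6 Completion of the proofs

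*Proof of Theorem 1.2.* Take $\Phi$ from Lemma 5.1 and average it over all relabellings of $[n]$. This preserves its range, its weight bound, and its expectations under $\mathbb P$ and $\mathbb Q$. As a function of $z$, it has weight at most $n^{3dk}$ in degree $D$.

*Step 1: insert remainders at rate $\theta$.* In block $i$, take the planting with no roots, host $V_i$, and $B=E(\Gamma)$. Define $P_i,L_i,\lambda_i,\rho_i$ by (3.2) with $(j,a)=(D,0)$. Recall that $w_D=g$. We have $0\le\lambda_i\le2$, and Lemma 3.2 gives $\|L_i-\lambda_i\|_1\le n^{-4}$. By Theorem 4.1(b),
$$\Big|\mathbb E\Big[F\prod_{i\in J}\rho_i\Big]\Big|\le n^{-4|J|}\tag{6.1}$$
for every $J\subseteq[R]$ and every phase $F$ of degree $D$.

Consider the real polynomial
$$p(\theta)=\mathbb E\Big[\Phi\prod_{i=1}^R(1+\theta\rho_i)\Big].$$
For $0\le\theta\le1/2$, each factor $1-\theta\lambda_i+\theta P_i$ is nonnegative. Its mean is at most $1+n^{-4}$, by (6.1) with $F=1$. Since the blocks are independent and $R\le n^2$, we get $0\le p\le2$ on this interval.

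By (6.1), the coefficient of $\theta^t$ has absolute value at most
$$n^{3dk}\binom Rtn^{-4t}\le n^{3dk-2t}.$$
The truncation of $p$ to degree $2dk$ is therefore bounded by $3$ in absolute value on $[0,1/2]$.

Markov's inequality states that a real polynomial $u$ of degree at most $t$ satisfies $\sup|u'|\le(2t^2/l)\sup|u|$ on an interval of length $l$. Applied to the truncation at $\theta=0$, it gives
$$\Big|\sum_{i=1}^R\mathbb E[\Phi\rho_i]\Big|\le48d^2k^2.\tag{6.2}$$

*Step 2: return to the graph.* Since $\Phi$ is invariant under relabelling, $\mathbb E[\Phi P_i]=\mathbb E_{\mathbb P}\Phi$. Put $X_e=2A_e-1$ and $X_T=\prod_{e\in T}X_e$. For every set $T$ of pairs in $V_i$,
$$\mathbb E\Big[\Phi\prod_{e\in T}(1+\chi_e)\Big]=\mathbb E_{\mathbb Q}\Big[\Phi\prod_{e\in T}(1+X_e)\Big],$$
because both densities plant $T$. Inclusion–exclusion gives $\mathbb E[\Phi\chi_T]=\mathbb E_{\mathbb Q}[\Phi X_T]$. Using invariance again, we obtain $\mathbb E[\Phi L_i]=\mathbb E_{\mathbb Q}[\Phi L^*]$, where
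$$L^*=\sum_{U\subseteq E(\Gamma):\ s(U)<g}\mathbb E_\pi X_{\pi U}.$$
Here $s(U)$ counts all endpoints of $U$, and $\pi$ is a uniform injection into $[n]$. Dividing (6.2) by $R$ yields
$$\big|\mathbb E_{\mathbb P}\Phi-\mathbb E_{\mathbb Q}[\Phi L^*]\big|\le\frac{48d^2k^2}R+n^{-4}.\tag{6.3}$$

*Step 3: evaluate the main term.* Let $N_0=\binom n2$. Single edges contribute $(m/N_0)\sum_eX_e$ to $L^*$. For $3\le s<g$, there are $O_g(m\Theta^{s-2})$ sets $U$ with $s$ endpoints. This follows from the construction in Lemma 3.1, whose first step must now add an edge. Each corresponding term has $L^2(\mathbb Q)$ norm at most $\binom ns^{-1/2}$. Their sum thus has norm $O_g(mn^{-1-\kappa})$.

Now $L^*-1$ has mean zero, $0\le\Phi\le1$, and $\mathbb E_{\mathbb Q}|\sum_eX_e|\sim\sqrt{2N_0/\pi}$. Hence
$$\big|\mathbb E_{\mathbb Q}[\Phi(L^*-1)]\big|\le\tfrac12\,\mathbb E_{\mathbb Q}|L^*-1|=(1+o(1))\frac m{\sqrt\pi\,n}.$$
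By (6.3) and Lemma 5.1, the advantage of $\mathcal T$ exceeds this by at most
$$\frac{48d^2k^2}R+n^{-4}+2n^{-3}\le k^2n^{-4\kappa+\epsilon},$$
where we used $d\le\log n$ and $100\gamma\le\epsilon$.

*Step 4: the lower bound.* Ask whether the graph has more than $N_0/2$ edges. Let $Y\sim\mathrm{Bin}(N_0-m,1/2)$ and $Y'\sim\mathrm{Bin}(m,1/2)$ be independent. The advantage of this query is
$$\Pr\big(N_0/2-m<Y\le N_0/2-Y'\big).$$
The interval contains $m-Y'$ integers, all within $m=o(\sqrt{N_0})$ of the mean of $Y$. By Stirling's formula, each has probability $(1+o(1))\sqrt{2/(\pi N_0)}$. Averaging over $Y'$ gives $(1+o(1))\,m/(\sqrt\pi\,n)$. □

*Proof of Corollary 1.3.* Binary search determines each value with at most $t+2$ queries. Every event defined by the list of values is thus computed by a tree of degree $d$ and depth $r(t+2)$. Apply (1.1). □

*Proof of Corollary 1.4.* We may assume $2\kappa-2\xi-\epsilon\ge0$. Let $V'$ be a uniform set of $n'=\lfloor n^{1-2\xi}\rfloor$ vertices. Embedding $\Gamma$ uniformly in $V'$ produces the law $\mathbb P$. Under both hypotheses, condition on $V'$ and on all entries not contained in $V'$. These data have the same law in the two cases, and what remains is the planted problem on $n'$ vertices.

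Each feature involves at most $2n^\xi$ vertices. Put $t=\lceil(C+1)/\xi\rceil$. The probability that some feature involves $t$ or more vertices of $V'$ is at most $n^C(2n^{-\xi})^t=O(1/n)$. Outside this event, every restricted query has degree at most the constant $t^2$.

Define $\kappa'\in(0,1/2)$ by $2\kappa'(1-2\xi)=2\kappa-2\xi-\epsilon/2$. Then $(n')^{1-2\kappa'}\sim n^{1-2\kappa+\epsilon/2}$, so (C) holds for $(n',\kappa')$. The depth is at most $(n')^{2\kappa'-\epsilon/3}$. Theorem 1.1 applies uniformly to the restricted trees. □

## 7 Examples and limits of the method

### 7.1 Cliques

The clique on $K=\lfloor n^{1/2-\kappa}\rfloor$ vertices satisfies (C). For each fixed degree, and up to degree $c\log\log n$, trees of depth $n^{1-\epsilon}/K^2$ have vanishing advantage. For $1\le k\le n^{1/2-\epsilon}/K$, the optimal advantage is
$$(1+o(1))\frac{K^2}{2\sqrt\pi\,n}.$$

Consider the exact numbers of copies of all graphs with at most $d$ edges and no isolated vertices, where $1\le d\le c\log\log n$. There are $2^{O(d^2)}$ such counts, each with $O(d\log n)$ bits, so $n^{o(1)}$ queries read them all. The list includes the edge count. The total variation distance between its planted and null laws therefore equals the displayed quantity. No congruence or other arithmetic relation among these counts improves the leading term.

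### 7.2 Detectable templates at logarithmic degree

Put $K=\lfloor\sqrt n\rfloor$ and draw $\Gamma$ from $G(K,K^{-1/2})$. With high probability $m\sim n^{3/4}/2$ and $\Delta_\Gamma\le2n^{1/4}$, so (C) holds for each fixed $\kappa<1/8$. For $t\le K^{1/4}$, the probability that some $t$ vertices span at least $5t$ edges is at most
$$K^t\Big(\frac{etK^{-1/2}}{10}\Big)^{5t}\le K^{-t/4}.$$
Thus $\Gamma$ is also $(K^{1/4},5)$-sparse with high probability.

Fix such a template. A null graph contains it with probability at most $n^K2^{-m}=o(1)$, so an unrestricted test succeeds. By Theorem 1.2, trees of degree $c(\epsilon)\log n$ and depth $n^{1/4-\epsilon}$ have vanishing advantage. For these templates both the degree and the number of queries exceed those in [1].

### 7.3 Where the two restrictions enter

Each unit of degree in Theorem 4.1 multiplies the number of marked vertices by $g$. Estimate (2.1) requires those vertices to span $O(\log n)$ edges per vertex. In a clique this allows only $O(\log n)$ marked vertices, which accounts for the range $d\le c\log\log n$.

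The depth $n^{2\kappa-\epsilon}$ is roughly the square root of the number of blocks, and the square root comes from Markov's inequality. For cliques, $O((n/K)^2\log^2n)$ edge queries suffice [10]. At each fixed degree $d\ge2$, the required depth therefore lies between $n^{1-o(1)}/K^2$ and $n^{2+o(1)}/K^2$. We leave its exponent open.
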